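\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\field}{\mathbb{F}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\low}{\mathbf{low}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Persistence Representatives in Matrix Multiplication Time\\ from a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applications of persistent (co)homology often need the particular representatives produced by the lazy (standard) or the exhaustive reduction of the boundary matrix. Morozov and Skraba showed that both reductions can be computed in matrix multiplication time, using a separate recursion for each. We give a short proof of their theorem with one recursion, which inverts no matrices and whose index sets do not depend on the pivots. Suppose that $k\times k$ matrices over a field can be multiplied in $O(k^\omega)$ operations. For any $n\times n$ matrix $\mat D$ over that field, we compute the matrices $\mat R=\mat D\mat V$, $\mat V$ and $\mat V^{-1}$ of either reduction in $O(n^\omega)$ operations if $\omega>2$, and in $O(n^2\log n)$ if $\omega=2$. We first write the lazy reduction as a grid of operations on pairs of columns, and evaluate the grid by quadrants. We then obtain the exhaustive reduction by running the same algorithm again with the rows reordered.
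\end{abstract}

\section{Introduction}

Persistent homology~\cite{ELZ} pairs the simplices that create homology classes in a filtration with those that destroy them. The pairs come from a form of Gaussian elimination on the boundary matrix $\mat D$~\cite{ZC}, and they can be found in matrix multiplication time~\cite{MMS}. The elimination also gives a decomposition $\mat R=\mat D\mat V$~\cite{CEM}, whose columns supply representative cycles. Unlike the pairs, these cycles depend on how the elimination is carried out. The exhaustive reduction gives lexicographically optimal cycles~\cite{CLV}, while topological optimization uses the matrices $\mat V$ and $\mat U=\mat V^{-1}$ of the lazy reduction~\cite{NM}.

Morozov and Skraba~\cite{MS} proved that both reductions can be computed in matrix multiplication time. For the exhaustive reduction they recurse on columns, using Schur complements and fast triangular inversion. For the lazy reduction they recurse on rows, with a two-stage scheme of delayed updates. Both algorithms append an identity matrix to supply missing pivots, and both permute the matrix during the recursion as pivots are found.

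We prove the same result, for any square matrix over any field and with the same time bounds (Theorems~\ref{thm:lazy} and~\ref{thm:exhaustive}), from one observation. If each row is given a slot for the column whose pivot lies in that row, then the lazy reduction becomes an $n\times n$ grid of steps. Step $(i,j)$ acts linearly on slot $i$ and column $j$, and it decides what to do from their entries in row $i$. A $k\times k$ block of steps therefore amounts to a $2k\times 2k$ matrix, which is determined by $2k^2$ entries. We compute this matrix from the four quadrants of the block, and the recurrence $t(k)=4t(k/2)+O(k^\omega)$ gives the bound.

The tools have a long history. Storing reduced columns by pivot row goes back to~\cite{ELZ}. Elimination by a grid of operations on two vectors at a time underlies the systolic arrays of Gentleman and Kung~\cite{GK}. Grouping such operations recursively and combining them by fast matrix multiplication is an idea of Sch\"onhage~\cite{Sch}, developed for general pairwise elimination by Tiskin~\cite{Tis}. The description of the exhaustive reduction as a lazy reduction with reordered rows appears in Dey and Tinarrage~\cite[Section 2.1.2]{DT}. Other quadrant recursions compute Bruhat decompositions~\cite{Mal} and the rank profile matrix~\cite{DPS}, which is the persistence pairing once the rows are reversed. Our contribution is to recognize the lazy reduction, operation for operation, as a pairwise elimination, and to derive the whole theorem from this. We prove every fact that we use.

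\section{Preliminaries}

Consider a filtration that adds $n$ simplices one at a time, and let $\mat D$ be its boundary matrix over a field $\field$, with rows and columns in filtration order. Our arguments use no property of boundary matrices, so from now on $\mat D$ is an arbitrary $n\times n$ matrix over $\field$.

\paragraph{Notation.}
We write $\mat M[A,B]$ for the submatrix with rows $A$ and columns $B$, and $\mat M[\cdot,j]$ for a column. Submatrices keep the indices of the matrix they come from. Row $1$ is at the top. For a non-zero column $j$ of the matrix $\mat R$ being reduced, $\low(j)$ is the row of its lowest non-zero entry, called its \textbf{pivot}.

\subsection{Persistence Algorithm}

Both reductions start from $\mat R=\mat D$ and $\mat V=\mat U=\mat I$, and use a single operation. Let $j'<j$, let column $j'$ of $\mat R$ be non-zero, and put $i=\low(j')$. To \textbf{apply $j'$ to $j$}, set $\alpha=\mat R[i,j]/\mat R[i,j']$ and
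\[
\mat R[\cdot,j]\gets\mat R[\cdot,j]-\alpha\,\mat R[\cdot,j'],\qquad
\mat V[\cdot,j]\gets\mat V[\cdot,j]-\alpha\,\mat V[\cdot,j'],\qquad
\mat U[j',j]\gets\alpha .
\]
The columns are processed in the order $j=1,\ldots,n$.
\begin{itemize}
\item \textbf{Lazy reduction.} While column $j$ is non-zero and $\low(j)=\low(j')$ for some $j'<j$, apply $j'$ to $j$.
\item \textbf{Exhaustive reduction.} For $j'=1,\ldots,j-1$, if column $j'$ is non-zero, apply $j'$ to $j$.
\end{itemize}
These are Algorithms 1 and 2 of~\cite{MS}. The latter is written there with its two loops interchanged, which gives each column the same updates in the same order.

In both cases $\mat R=\mat D\mat V$, with $\mat V$ unit upper-triangular. A column is finished before it is applied, and it is applied at most once to each later column. Hence $\mat V[\cdot,j]+\sum_{j'<j}\mat U[j',j]\,\mat V[\cdot,j']=\mat I[\cdot,j]$, that is, $\mat U=\mat V^{-1}$. The exhaustive reduction also satisfies
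\begin{equation}\label{eq:exhaustive}
\mat R[\low(j'),j]=0\qquad\text{whenever $j'<j$ and column $j'$ is non-zero.}
\end{equation}
Indeed, applying $j'$ creates this zero, and by induction on $j$ the columns applied afterwards vanish in row $\low(j')$. So both reductions end with their pivots in distinct rows.

\subsection{Cycle Representatives}

For a boundary matrix, the persistence pairs are the pairs $(\low(j),j)$. The representatives used in applications are the non-zero columns of $\mat R$, and the columns of $\mat V$ for which the column of $\mat R$ is zero. For cohomology one reduces the anti-transpose of $\mat D$ instead~\cite{dSMV}. In all cases, then, it suffices to compute the triple $(\mat R,\mat V,\mat U)$.

\section{Matrix Preliminaries}

Time is measured with unit cost for arithmetic and zero tests in $\field$. We fix $\omega\ge2$ such that two $k\times k$ matrices over $\field$ can be multiplied in $O(k^\omega)$ time. Padding with zeros gives the same bound for any product whose dimensions are all at most $2k$. We also need the following case of the Pairing Uniqueness Lemma~\cite{CEM}.

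\begin{lemma}\label{lem:pairs}
The lazy and exhaustive reductions of $\mat D$ have the same pairs $(\low(j),j)$.
\end{lemma}
\begin{proof}
In either reduction, the first $j$ columns of $\mat R$ span the same space $W_j$ as those of $\mat D$. Their pivots lie in distinct rows, so these rows are exactly the positions of the lowest non-zero entries of the non-zero vectors in $W_j$. This set depends only on $\mat D$. Comparing the sets for $j$ and $j-1$ tells whether column $j$ is non-zero and, if so, gives $\low(j)$.
\end{proof}

\section{Grid Algorithm}

We begin with an incremental algorithm, which only rephrases the lazy reduction. It works on the $2n\times2n$ matrix
\[
\mat M=\begin{bmatrix}s_1&\cdots&s_n&c_1&\cdots&c_n\end{bmatrix},
\qquad\text{initially equal to}\quad
\mat M_0=\begin{bmatrix}\mat 0&\mat D\\ \mat 0&\mat I\end{bmatrix}.
\]
The column $c_j$ carries column $j$ of $\mat R$, with column $j$ of $\mat V$ stacked underneath. The \textbf{slot} $s_i$ is zero until it receives the finished column whose pivot is in row $i$.

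For $1\le i,j\le n$, \textbf{step $(i,j)$} reads the entries $x=s_i[i]$ and $y=c_j[i]$, records them, and replaces $[\,s_i\ \ c_j\,]$ by $[\,s_i\ \ c_j\,]\cdot\mat G(x,y)$, where
\[
\mat G(x,y)=
\underbrace{\begin{bmatrix}1&0\\0&1\end{bmatrix}}_{\text{idle}}\ \text{ if } y=0,
\qquad
\underbrace{\begin{bmatrix}1&-y/x\\0&1\end{bmatrix}}_{\text{subtraction}}\ \text{ if } y\ne0,\ x\ne0,
\qquad
\underbrace{\begin{bmatrix}0&1\\1&0\end{bmatrix}}_{\text{swap}}\ \text{ if } y\ne0,\ x=0.
\]
The incremental algorithm makes passes $j=1,\ldots,n$. Pass $j$ runs the steps $(n,j),(n-1,j),\ldots,(1,j)$.

\begin{lemma}\label{lem:grid}
The lazy reduction $(\mat R,\mat V,\mat U)$ of $\mat D$ can be read from the records and the final $\mat M$ as follows.
\begin{enumerate}
\item The swaps are exactly the steps $(\low(j),j)$.
\item Column $j$ of $\left[\begin{smallmatrix}\mat R\\ \mat V\end{smallmatrix}\right]$ is $s_i$ if some step $(i,j)$ is a swap, and is $c_j$ otherwise.
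\item Each subtraction $(i,j)$ gives $\mat U[j',j]=y/x$, where $(i,j')$ is the swap in row $i$. The other entries of $\mat U$ are those of $\mat I$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show by induction that pass $j$ does what the lazy reduction does to column $j$. Assume that, before the pass, each finished column $j'<j$ with a pivot sits in slot $s_{\low(j')}$, and all other slots are zero. Step $(i,j)$ then has $x\neq0$ exactly when $i=\low(j')$ for some $j'<j$.

We claim that, until a swap occurs, $c_j$ reaches step $(i,j)$ with zeros in rows $i+1,\ldots,n$. This is vacuous for $i=n$. If $y=0$, the step is idle and the claim passes to the next step. If $y\ne0$, then $i$ is the current value of $\low(j)$, and there are two cases.
\begin{itemize}
\item If $x\ne0$, the lazy reduction applies the column $j'$ stored in $s_i$ to $j$, with $\alpha=y/x$. The subtraction does the same, and leaves $c_j$ with zeros in rows $i,\ldots,n$.
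\item If $x=0$, the lazy reduction finishes column $j$ with its pivot in row $i$. The swap stores this column in $s_i$ and leaves $c_j=0$, so the rest of the pass is idle.
\end{itemize}
If no swap occurs, rows $1,\ldots,n$ of $c_j$ end up zero. The lazy reduction also stops there, and the finished column stays in $c_j$. A slot changes only when it is filled, and later passes do not touch $c_j$, so the induction continues and (1)--(3) follow.
\end{proof}

We are free to reorder the steps. Call an order of the $n^2$ steps \textbf{admissible} if it visits each row of the grid from left to right and each column from bottom to top. The incremental algorithm uses one such order. Going row by row is another, and corresponds to the row algorithm of~\cite{dSMV}.

\begin{lemma}\label{lem:order}
All admissible orders give the same records and the same final $\mat M$.
\end{lemma}
\begin{proof}
Only the steps in row $i$ touch $s_i$, and only the steps in column $j$ touch $c_j$. So in any admissible order, step $(i,j)$ receives $s_i$ as step $(i,j-1)$ left it, and $c_j$ as step $(i+1,j)$ left it. Where there is no such step, it receives the initial value. By induction on $j-i$, the input and output of every step are independent of the order.
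\end{proof}

\subsection{Fast Grid Algorithm}

\paragraph{Setup.}
We may assume that $n$ is a power of $2$. Otherwise we append fewer than $n$ zero rows and columns to $\mat D$, which leaves the leading $n\times n$ blocks of $\mat R$, $\mat V$ and $\mat U$ unchanged.

A \textbf{block} is a set of steps $A\times B$, where $A$ and $B$ are intervals of the same length $k$, a power of $2$. Its steps touch only the $2k$ columns of $\mat M$ with indices in
\[
S(A,B)=A\cup\{n+j: j\in B\}.
\]
The \textbf{quadrant order} on a block with $k>1$ visits its lower left, upper left, lower right and upper right quadrants in turn, each in quadrant order (Figure~\ref{fig:order}). On the whole grid this order is admissible. Indeed, two steps in the same row are at some level split between a left and a right quadrant, and the left one comes first. Two steps in the same column are split between a lower and an upper quadrant on the same side, and the lower one comes first.

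\begin{figure}[ht]
\[
\begin{array}{|cccc|}\hline
4&8&12&16\\ 3&7&11&15\\ 2&6&10&14\\ 1&5&9&13\\ \hline
\end{array}
\qquad\qquad\qquad
\begin{array}{|cc|cc|}\hline
6&8&14&16\\ 5&7&13&15\\ \hline 2&4&10&12\\ 1&3&9&11\\ \hline
\end{array}
\]
\caption{\label{fig:order}Two admissible orders for $n=4$: the incremental order (left) and the quadrant order (right).}
\end{figure}

\paragraph{The recursion.}
Algorithm~\ref{alg:block} computes the combined effect of the steps of a block without carrying them out on $\mat M$. It is given only the rows $A$ of the columns $S(A,B)$.

\begin{algorithm}[ht]
\caption{\label{alg:block}\textsc{Block}$(A,B,\mat X)$}
\begin{algorithmic}[1]
\If{$A=\{i\}$ and $B=\{j\}$}
  \State Record $[\,x\ \ y\,]=\mat X$ for step $(i,j)$ and \Return $\mat G(x,y)$
\EndIf
\State $\mat T\gets$ the identity matrix with rows and columns indexed by $S(A,B)$
\For{$A'\times B'=$ lower left, upper left, lower right, upper right quadrant of $A\times B$}
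  \State $S'\gets S(A',B')$
  \State $\mat T'\gets\textsc{Block}\bigl(A',B',(\mat X\cdot\mat T)[A',S']\bigr)$
  \State $\mat T[\cdot,S']\gets\mat T[\cdot,S']\cdot\mat T'$
\EndFor
\State \Return $\mat T$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Let $A\times B$ be a block, let $S=S(A,B)$, and let $\mat M$ be any $2n\times2n$ matrix. The call $\textsc{Block}(A,B,\mat M[A,S])$ makes the same records as running the steps of the block on $\mat M$ in quadrant order. It returns a matrix $\mat T$ such that these steps replace $\mat M[\cdot,S]$ by $\mat M[\cdot,S]\cdot\mat T$.
\end{lemma}
\begin{proof}
We use induction on $k=|A|$. For $k=1$ this is the definition of a step. For $k>1$, let $\mat M'$ be the result of running, on $\mat M$, the quadrants that the loop has handled so far. We claim that
\begin{equation}\label{eq:invariant}
\mat M'[\cdot,S]=\mat M[\cdot,S]\cdot\mat T .
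\end{equation}
This holds before the loop. Restricting it to the rows $A$ gives $\mat M'[A,S]=\mat X\cdot\mat T$, so the next recursive call receives $\mat M'[A',S']$. By induction, that call makes the correct records, and the steps of its quadrant multiply $\mat M'[\cdot,S']=\mat M[\cdot,S]\cdot\mat T[\cdot,S']$ on the right by $\mat T'$. They change no other column. The update of $\mat T$ therefore restores~\eqref{eq:invariant}.
\end{proof}

\paragraph{Running Time Analysis.}
Apart from its four recursive calls, a call on a block of side $k>1$ copies $O(k^2)$ entries and computes eight products of matrices with dimensions at most $2k$. Its time satisfies $t(k)\le4t(k/2)+O(k^\omega)$, with $t(1)=O(1)$. Summing over the levels of the recursion,
\begin{equation}\label{eq:time}
t(n)=O\Bigl(n^\omega\sum_{\ell=0}^{\log_2 n}2^{-\ell(\omega-2)}\Bigr)
=\begin{cases}O(n^\omega)&\text{if }\omega>2,\\ O(n^2\log n)&\text{if }\omega=2.\end{cases}
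\end{equation}

\begin{theorem}\label{thm:lazy}
The matrices $\mat R,\mat V,\mat U$ of the lazy reduction of any $n\times n$ matrix $\mat D$ over $\field$ can be computed in $O(n^\omega)$ time if $\omega>2$, and in $O(n^2\log n)$ time if $\omega=2$.
\end{theorem}
\begin{proof}
Call \textsc{Block} with $A=B=\{1,\ldots,n\}$ and $\mat X=[\,\mat 0\ \ \mat D\,]$, and multiply $\mat M_0$ by the result $\mat T$. By Lemmas~\ref{lem:block} and~\ref{lem:order}, the records and the matrix $\mat M_0\mat T$ are those of the incremental algorithm. Lemma~\ref{lem:grid} extracts $\mat R$, $\mat V$ and $\mat U$ from them in $O(n^2)$ time. The bound follows from~\eqref{eq:time}.
\end{proof}

\section{Exhaustive Algorithm}

The exhaustive reduction needs no further recursion. It is a lazy reduction once the pivot rows are moved to the bottom of the matrix in the order of their columns, as in~\cite[Section 2.1.2]{DT}. Let $(i_1,j_1),\ldots,(i_r,j_r)$ be the pairs of Lemma~\ref{lem:pairs}, with $j_1<\cdots<j_r$. Let $\mat P$ be a permutation matrix that moves row $i_p$ to position $n+1-p$, for $p=1,\ldots,r$.

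\begin{lemma}\label{lem:reorder}
If $(\mat R,\mat V,\mat U)$ is the exhaustive reduction of $\mat D$, then $(\mat P\mat R,\mat V,\mat U)$ is the lazy reduction of $\mat P\mat D$.
\end{lemma}
\begin{proof}
Column $j_p$ of $\mat R$ is non-zero in row $i_p$, and by~\eqref{eq:exhaustive} it vanishes in rows $i_1,\ldots,i_{p-1}$. So column $j_p$ of $\mat P\mat R$ has its pivot in row $n+1-p$.

Assume that the lazy reduction of $\mat P\mat D$ agrees with $(\mat P\mat R,\mat V,\mat U)$ on the columns before $j$, and let $j_1,\ldots,j_q$ be the non-zero ones among them. Their pivots fill exactly the bottom $q$ rows. The lazy reduction therefore clears these rows of column $j$ from the bottom up, and then stops. That is, for $p=1,\ldots,q$ it subtracts the multiple of column $j_p$ that cancels the entry in row $n+1-p$, skipping the subtraction if this multiple is zero. Since row $n+1-p$ is the original row $i_p$, these are the operations that the exhaustive reduction performs on column $j$, with the same multipliers. So the two agree on column $j$ as well.
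\end{proof}

\begin{theorem}\label{thm:exhaustive}
The matrices $\mat R,\mat V,\mat U$ of the exhaustive reduction of any $n\times n$ matrix $\mat D$ over $\field$ can be computed in $O(n^\omega)$ time if $\omega>2$, and in $O(n^2\log n)$ time if $\omega=2$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:lazy} to $\mat D$ to find the pairs, and hence $\mat P$. Apply it again to $\mat P\mat D$, and undo the row permutation in the reduced matrix. By Lemma~\ref{lem:reorder}, the result is the exhaustive reduction. The two permutations take $O(n^2)$ time.
\end{proof}

\section{Discussion}

The proof is short because the recursion never needs to know where the pivots are. Finding a pivot, passing over an empty row and reducing a column to zero all come down to the choice of $\mat G(x,y)$ at a leaf, and the rest of the algorithm multiplies submatrices whose positions depend only on $n$. No separate inversion is needed, since $\mat V$ is read from the returned matrix and $\mat U$ from the records.

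The bounds are those of~\cite{MS}, including the logarithmic factor when $\omega=2$. The algorithm treats $\mat D$ as dense, and we make no claim about its speed on the sparse matrices that arise in practice. We also do not address representatives for zigzag persistence, the subject of the closing question of~\cite{MS}.

\begin{thebibliography}{99}

\bibitem{ELZ}
H.~Edelsbrunner, D.~Letscher, and A.~Zomorodian.
Topological persistence and simplification.
\emph{Discrete \& Computational Geometry}, 28:511--533, 2002.

\bibitem{ZC}
A.~Zomorodian and G.~Carlsson.
Computing persistent homology.
In \emph{Proc.\ 20th Symposium on Computational Geometry}, pages 347--356, 2004.

\bibitem{MMS}
N.~Milosavljevi\'c, D.~Morozov, and P.~Skraba.
Zigzag persistent homology in matrix multiplication time.
In \emph{Proc.\ 27th Symposium on Computational Geometry}, pages 216--225, 2011.

\bibitem{CEM}
D.~Cohen-Steiner, H.~Edelsbrunner, and D.~Morozov.
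Vines and vineyards by updating persistence in linear time.
In \emph{Proc.\ 22nd Symposium on Computational Geometry}, pages 119--126, 2006.

\bibitem{CLV}
D.~Cohen-Steiner, A.~Lieutier, and J.~Vuillamy.
Lexicographic optimal homologous chains and applications to point cloud triangulations.
\emph{Discrete \& Computational Geometry}, 68(4):1155--1174, 2022.

\bibitem{NM}
A.~Nigmetov and D.~Morozov.
Topological optimization with big steps.
\emph{Discrete \& Computational Geometry}, 72(1):310--344, 2024.

\bibitem{MS}
D.~Morozov and P.~Skraba.
Persistent (co)homology in matrix multiplication time.
arXiv:2412.02591, version of October 2026. Extends and corrects the paper in \emph{Proc.\ 41st Symposium on Computational Geometry}, LIPIcs 332, 68:1--68:16, 2025.

\bibitem{GK}
W.~M. Gentleman and H.~T. Kung.
Matrix triangularization by systolic arrays.
In \emph{Real-Time Signal Processing IV}, Proc.\ SPIE 298, pages 19--26, 1981.

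\bibitem{Sch}
A.~Sch\"onhage.
Unit\"are Transformationen gro{\ss}er Matrizen.
\emph{Numerische Mathematik}, 20:409--417, 1973.

\bibitem{Tis}
A.~Tiskin.
Communication-efficient parallel generic pairwise elimination.
\emph{Future Generation Computer Systems}, 23:179--188, 2007.

\bibitem{DT}
T.~K. Dey and R.~Tinarrage.
Computing integral persistence efficiently.
arXiv:2611.35324, 2026.

\bibitem{Mal}
G.~Malaschonok.
Fast generalized Bruhat decomposition.
In \emph{Computer Algebra in Scientific Computing}, LNCS 6244, pages 194--202, 2010.

\bibitem{DPS}
J.-G. Dumas, C.~Pernet, and Z.~Sultan.
Fast computation of the rank profile matrix and the generalized Bruhat decomposition.
\emph{Journal of Symbolic Computation}, 83:187--210, 2017.

\bibitem{dSMV}
V.~de~Silva, D.~Morozov, and M.~Vejdemo-Johansson.
Dualities in persistent (co)homology.
\emph{Inverse Problems}, 27(12):124003, 2011.

\end{thebibliography}

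\end{document}
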